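# On the Strongly Polynomial Solvability of Mixing Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an exactly optimal policy of an average reward Markov decision process (MDP) with $m$ state-action pairs can be computed with $\mathrm{poly}(m,\log t_{\rm mix})$ arithmetic operations, where $t_{\rm mix}$ bounds the mixing time of a single optimal policy. The rewards and transition probabilities are otherwise arbitrary, and other policies need not mix at all. The algorithm is therefore strongly polynomial even when the mixing time is exponential in $m$. Earlier guarantees for general stochastic transitions required every policy to return quickly to one common state, and were polynomial in the return time. Our result extends to periodic and multichain models, and it gives a bound for discounted MDPs that is uniform in the discount factor. We also give a strongly polynomial algorithm for turn-based stochastic mean-payoff games with polynomially bounded mixing times.

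## 1 Introduction

Planning in a known MDP is the inner step of model-based reinforcement learning. Linear programming does it in time polynomial in the bit length of the data. An algorithm is *strongly polynomial* if its number of arithmetic operations is polynomial in the number of states and actions alone, and its intermediate numbers have polynomial length. Whether MDPs admit such an algorithm is a long-standing question (Littman et al., 1995), and a special case of the ninth problem of Smale (1998).

For discounted MDPs, the answer is positive whenever the horizon is at most exponential. With $m$ state-action pairs and discount factor $\gamma$, the algorithm of Ye (2005) uses
$$
\mathrm{poly}\Big(m,\ \log\frac1{1-\gamma}\Big) \tag{1}
$$
operations. In average reward reinforcement learning, the usual substitute for the horizon is the mixing time. The standard reduction finds an $\epsilon$-optimal policy by taking $1-\gamma$ of order $\epsilon/t_{\rm mix}$, so (1) diverges as $\epsilon\to0$.

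To our knowledge, it has been open whether mixing suffices for a strongly polynomial algorithm, even if every policy mixes in a constant number of steps. We prove that it does. We do not resolve the question for MDPs with no bound on mixing.

### 1.1 Related Work

Ye (2011) proved that policy iteration is strongly polynomial for a fixed discount factor, and Hansen et al. (2013) extended this to turn-based games. For average reward, strongly polynomial algorithms are known for deterministic transitions (Karp, 1978) and controlled queues (Zadorojniy et al., 2009). Lu et al. (2026) give one for games with a fixed number of random positions.

The closest results are those of Feinberg and Huang (2013) and Akian and Gaubert (2013). The first assumes that every action enters one common state with probability at least $p$. The second covers games and assumes that every policy reaches one common state in expected time at most $R$. Their bounds are polynomial in $1/p$ and $R$, and mixing controls neither quantity (Section 4). Algorithms that use only mixing, such as that of Jin and Sidford (2021), return approximate solutions.

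Our outer loop follows Tardos (1986): project the objective, solve a rounded problem, and fix a variable. General bounds for this method depend on condition numbers of the whole constraint matrix (Dadush et al., 2020). Other linear programming bounds depend on the range of the nonzero coordinates of basic or optimal solutions (Kitahara and Mizuno, 2013; Chubanov, 2015). Here those coordinates are stationary probabilities, which can be arbitrarily small in a rapidly mixing chain. The new ingredient is a deletion test that stays valid at states of arbitrarily small stationary probability.

We also use action elimination (MacQueen, 1967), potential shaping (Ng et al., 1999) and anchored iteration (Halpern, 1967). The separation of a multichain problem into end components and a stopping problem is classical (Ross and Varadarajan, 1991; de Alfaro, 1997).

### 1.2 Contributions

- **Exact Planning under Mixing:** We solve any average reward MDP in $\mathrm{poly}(m,\log K)$ operations, where $K$ bounds a mixing constant of one optimal policy.
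- **No Prior Knowledge:** If a unichain policy satisfies the Bellman equation, the algorithm needs no bound as input and certifies its answer.
- **Extension to Discounted Reward MDPs:** The horizon in (1) can be replaced by the smaller of the horizon and the mixing time of an optimal policy.
- **Extension to Stochastic Games:** We obtain strong polynomiality for turn-based mean-payoff games without the common state of Akian and Gaubert (2013).

## 2 Preliminaries

This section fixes the model, recalls the discounted quantities that we use, and states our assumption.

### 2.1 Average Reward MDP Formulation

There is a set $S$ of $n$ states and a set $X$ of $m$ state-action pairs, with at least one pair at each state. A pair $x$ has a state $s_x$, a reward $r(x)\in\mathbb R$ and a transition row $P_x$. A policy $\pi$ selects one pair $\pi(s)$ at each state, which gives a matrix $P_\pi$ and a vector $r_\pi$.

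An operation is an addition, subtraction, multiplication, division or comparison. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathrm{sp}(f)=\max f-\min f$. For $f\in\mathbb R^S$, put
$$
(Lf)(x)=f(s_x)-P_xf .
$$

Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. The gain of $\pi$ is $g^\pi=P_\pi^\infty r_\pi$. The policy is *optimal* if $g^\pi$ equals $g^*=\max_{\pi'}g^{\pi'}$ at every state. The Bellman equation is
$$
\rho+h(s)=\max_{x:\,s_x=s}\{r(x)+P_xh\},\qquad s\in S. \tag{2}
$$
We use three standard facts (Puterman, 1994, Chapters 8 and 9).

1. An optimal policy exists, and $g^*(s_x)\ge P_xg^*$ for every $x$.
2. If the transition graph is strongly connected, then (2) has a solution.
3. If $(\rho,h)$ solves (2), then $g^*\equiv\rho$. Every *greedy* policy, meaning one that attains the maxima in (2), is optimal.

For $E\subseteq X$, let $S(E)=\{s_x:x\in E\}$. A nonempty $E$ is an *end component* if its rows are supported on $S(E)$ and its transition graph on $S(E)$ is strongly connected. The maximal end components inside a set of pairs have disjoint state sets. They can be found in polynomial time from the supports of the rows (de Alfaro, 1997).

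The deviation matrix $D_\pi=(I-P_\pi+P_\pi^\infty)^{-1}-P_\pi^\infty$ satisfies
$$
(I-P_\pi)D_\pi=I-P_\pi^\infty,\qquad D_\pi\mathbf 1=0,\qquad P_\pi^\infty D_\pi=0 .
$$
The **mixing constant** of $\pi$ is $\kappa(\pi)=\|D_\pi\|$. It is finite for every policy, including periodic and multichain ones.

A policy is *unichain* if it has one recurrent class. Let $t_{\rm mix}(\pi)$ be the first $t\ge1$ at which all rows of $P_\pi^t$ are within total variation $1/4$ of a common stationary distribution, and $\infty$ if there is no such $t$. Then $\kappa(\pi)\le4t_{\rm mix}(\pi)$ (Appendix A.4).

### 2.2 Relationship to Discounted Reward MDPs

Consider a set of pairs with rewards $c$, substochastic rows $Q_x$ and discount factor $\gamma=1-\beta$. Its optimal value $v$ and its *gaps* $\Delta$ are defined by
$$
v(s)=\max_{x:\,s_x=s}\{c(x)+\gamma Q_xv\},\qquad \Delta(x)=v(s_x)-c(x)-\gamma Q_xv. \tag{3}
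$$
Gaps are nonnegative, and each state has a pair of gap zero.

No choice of $\gamma$ based only on $m$ and the mixing times makes a discounted optimal policy average optimal (Section 4). We instead solve a sequence of discounted problems with changing rewards, under the following assumption.

**Assumption 1.** $K\ge1$ is an integer such that $\kappa(\pi^*)\le K$ for at least one optimal policy $\pi^*$.

## 3 Main Results

**Theorem 1.** There are deterministic algorithms with the following guarantees.

**(a)** Given any finite MDP and any $K$ satisfying Assumption 1, the first returns $g^*$ and an optimal policy in $\mathrm{poly}(m,\log K)$ operations.

**(b)** Suppose that (2) has a solution with a unichain greedy policy $\pi$. Given only the MDP, the second returns a solution of (2) and an optimal policy in $\mathrm{poly}(m,\log(2+\kappa(\pi)))$ operations.

On rational inputs, all intermediate numbers have length polynomial in the input length. In particular, for each fixed $d$, the MDPs with an optimal policy of mixing time at most $2^{m^d}$ are solvable in strongly polynomial time.

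The following table compares hypotheses. Its third column is justified in Appendices A.4 and C.1.

| Result | Hypothesis | Implied bound on $\kappa$ | Cost is polynomial in |
|---|---|---|---|
| Karp (1978) | deterministic transitions | $2n$, all policies | $m$ |
| Ye (2005) | discount factor $\gamma$ | $2/(1-\gamma)$, all policies of an equivalent MDP | $m,\ \log\frac1{1-\gamma}$ |
| Feinberg and Huang (2013) | common state entered with probability $\ge p$ | $2/p$, all policies | $m,\ 1/p$ |
| Akian and Gaubert (2013) | common state reached in time $\le R$ | $4R$, all policies | $m,\ R$ |
| Theorem 1 | Assumption 1 | $K$, one optimal policy | $m,\ \log K$ |

All proofs are in the Appendix.

### 3.1 Key Ideas and Proof Outline

The algorithm deletes pairs until the remaining rewards have the form $\rho\mathbf 1+Lf$. At that point every remaining policy has gain $\rho$. We use the constants
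$$
H=nK+1,\qquad \varepsilon=\frac1{12m},\qquad b=\frac{\varepsilon}{H},\qquad \beta=\frac{b}{10H^2},\qquad \gamma=1-\beta. \tag{4}
$$

#### 3.1.1 Anchors, projection and rounding

Let $T_Z=\min\{t\ge0:s_t\in Z\}$ and $T_z^+=\min\{t\ge1:s_t=z\}$. Mixing enters the proof of Theorem 1 only through the next lemma.

**Lemma 1.** Let $\kappa(\pi)\le K$. Let $Z$ consist of one state of largest stationary probability from each recurrent class of $\pi$. Then $\mathbb E_s^\pi T_Z\le H-1$ for every $s$. If $z\in Z$ lies in the class $C$, then $\mathbb E_s^\pi T_z^+\le H$ for every $s\in C$.

We call the states of $Z$ *anchors*. They are unknown, so the algorithm tries every state.

Subtracting $\rho\mathbf 1+Lf$ from the rewards lowers every gain by $\rho$, because $Lf$ telescopes in expectation. On a set of pairs $E$, we therefore remove the component of $r$ in the subspace
$$
U_E=\{(\rho\mathbf 1+Lf)|_E:\ \rho\in\mathbb R,\ f\in\mathbb R^S\}.
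$$

**Lemma 2.** Let $|E|\le2m$, let $U\subseteq\mathbb R^E$ be a subspace, and let $q\notin U$. Let $\Pi$ be the orthogonal projection onto $U^\perp$. Then $c=\Pi q/\|\Pi q\|$ satisfies $\|c\|=1$ and $\|c-u\|\ge6\varepsilon$ for all $u\in U$.

We call $c$ the *normalization of $q$ relative to $U$*. After normalization, a coarse discounted solution will be enough to delete a pair.

**Lemma 3.** Consider (3) with at most $n$ states, at most $2m$ pairs and $\|c\|\le2$. Let $1/\beta$ and $1/\eta$ be positive integers. Estimates with $\|\hat v-v\|\le\eta$ and $\|\hat\Delta-\Delta\|\le\eta$ can be computed in $\mathrm{poly}(m,\log\frac1{\beta\eta})$ operations.

In the two procedures below, Lemma 3 is used with $\eta=\varepsilon$ and with $\beta$ from (4).

#### 3.1.2 Finding an optimal recurrent class

Let $P^z$ be $P$ with column $z$ set to zero. Let $\mathbf 1_z(x)$ be the indicator of $s_x=z$.

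**Procedure Class$(z)$.** Start from $E=X$ and repeat these steps.

1. Replace $E$ by the maximal end component inside $E$ whose states include $z$. Fail if there is none.
2. If $r=\rho\mathbf 1+Lf$ on $E$ for some $(\rho,f)$, return $(\rho_z,E_z)=(\rho,E)$.
3. Apply Lemma 3 to $E$ with rewards $-1$ and rows $P^z_x$. If $\hat v(s)<-3H/2$ for some $s$, delete all pairs at $s$ and go to Step 1.
4. Let $c$ be the normalization of $r|_E$ relative to $U_E$. Apply Lemma 3 to $E$ with rewards $c+b\mathbf 1_z$ and rows $P_x$. Delete every pair with $\hat\Delta(x)>3\varepsilon$.

There are two obstacles to a coarse deletion test. First, a transition too rare to survive rounding may lead to a state with an enormously negative relative value. Step 3 removes the states where this can happen, and Step 1 removes every pair that can enter them.

Second, at a rarely visited state of the optimal class, discounting may favor moving to another class with almost the same gain. The bonus $b$ at the anchor outweighs this effect. It is also small enough that the optimal pairs keep small gaps.

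**Lemma 4.** Whenever Step 4 is reached, some policy $\sigma$ in $E$ has $\mathbb E_s^\sigma T_z^+\le4H$ for all $s\in S(E)$. Moreover, Step 4 deletes at least one pair.

**Lemma 5.** Let $C$ be a recurrent class of an optimal policy $\pi^*$. Let $z\in C$ satisfy $\mathbb E_s^{\pi^*}T_z^+\le H$ for all $s\in C$. Then Class$(z)$ never deletes a pair $\pi^*(s)$ with $s\in C$, and it returns $\rho_z=g^*(z)$.

#### 3.1.3 Choosing among recurrent classes

It remains to solve a total reward problem. Its input is a set $F$ of at most $2m$ pairs, at least one at each state, with rewards $q$ and substochastic rows $Q_x$. Write $(L_Qf)(x)=f(s_x)-Q_xf$.

**Procedure Total.** Start from $E=F$ and repeat these steps.

1. If $q=L_Qf$ on $E$ for some $f$, return $f$.
2. Let $c$ be the normalization of $q|_E$ relative to $\{(L_Qf)|_E:f\in\mathbb R^S\}$. Apply Lemma 3 with rewards $c-\beta H\mathbf 1$ and rows $Q_x$.
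3. Delete every pair with $\hat\Delta(x)>3\varepsilon$. Fail if there is none.

Pairs of gap zero survive, so each state always keeps a pair. On every input, the procedure stops within $2m$ passes.

**Lemma 6.** Suppose that $q\le L_Qf^*$ on $F$, with equality on the pairs of a policy $\sigma$ such that $\sum_{t\ge0}Q_\sigma^t\mathbf 1\le H\mathbf 1$. Then Total returns $f^*$.

For Theorem 1(a), we apply Total to the problem in which stopping at $z$ pays $\rho_z$. The whole algorithm solves at most $2(n+1)m$ linear programs, each with coefficients of $O(\log(2mK))$ bits.

### 3.2 Extension to Discounted Reward MDPs

**Corollary 1.** Let $\pi^*$ be an optimal policy of an MDP with discount factor $\gamma_0\in(0,1)$, and let
$$
\tau=\min\Big\{t_{\rm mix}(\pi^*),\ \frac1{1-\gamma_0}\Big\}.
$$
A discounted optimal policy can be computed in $\mathrm{poly}(m,\log(2\tau))$ operations, without knowing $\tau$.

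### 3.3 Extension to Stochastic Games

In a turn-based game, each state belongs to a maximizer or a minimizer, and (2) takes a minimum at the minimizer's states. A *profile* selects one pair at every state. If $(\rho,h)$ solves this equation, telescoping shows that each player's greedy strategy guarantees mean payoff $\rho$. Solving the equation therefore solves the game.

**Theorem 2.** Suppose that every profile $\pi$ is unichain with $\kappa(\pi)\le K$, for a given integer $K\ge1$. The game can be solved exactly in either of the following ways.

**(a)** With $O\big(m^2n(n+K\log(2mK))\big)$ operations. This is strongly polynomial when $K\le\mathrm{poly}(m)$.

**(b)** With $\mathrm{poly}(m,\log K)$ operations and at most $m$ calls to an exact solver for discounted turn-based games. Each call has at most $m+1$ pairs and numbers of $O(\log(2mK))$ bits.

Unlike Theorem 1, this result assumes that all profiles mix. It rests on the following error bound. For rewards $c$, let $(\mathcal Tf)(s)$ be the maximum or minimum of $c(x)+P_xf$ over the pairs at $s$, according to the owner of $s$.

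**Lemma 7.** Under the hypothesis of Theorem 2, the following hold.

1. For every $\gamma\in(0,1)$, the discounted value $v=\mathcal T(\gamma v)$ has $\mathrm{sp}(v)\le4K\|c\|$.
2. The equation $\mathcal Th=h+\rho\mathbf 1$ has a solution with $\mathrm{sp}(h)\le4K\|c\|$.
3. Every solution and every $f$ satisfy $\mathrm{sp}(f-h)\le16K\,\mathrm{sp}(\mathcal Tf-f)$. In particular, $h$ is unique up to a constant.

## 4 Examples

**Mixing does not give a common state.** Let $n\ge3$ and $0<\delta\le1/n$. At each state, and for each target $y$, include an action that enters $y$ with probability $\delta$ and is otherwise uniform on the other states. All transition probabilities are at most $3/(2n)$. Hence any two rows are within total variation $1/2$, and every policy has $t_{\rm mix}\le2$. Yet every state has return time $1/\delta$ under some policy. As $\delta\to0$, the parameters $R$ and $1/p$ diverge, while our bounds do not change.

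**One discounted problem is not enough.** Take two states. State 2 has one action, which pays $1$ and moves uniformly. At state 1, the first action pays $0$ and moves uniformly, and the second pays $1/2-\delta$ and stays. Both policies have $t_{\rm mix}\le2$. The first action is average optimal, but discounting prefers the second whenever $\gamma<1-2\delta$.

List the two pairs at state 1 first. Then $U_X^\perp$ is spanned by $(1,-2,1)$, and the normalized rewards are $(1/2,-1,1/2)$ for every $\delta>0$. Normalization thus turns an arbitrarily small difference in gain into a constant one.

# Appendix

Scalars in vector inequalities denote constant vectors. We repeatedly use the following comparison principle. If $Q$ is a nonnegative matrix with $\sum_{t\ge0}Q^t\mathbf 1\le M$, and $k\ge0$, then
$$
y\le Qy+k\quad\Longrightarrow\quad y\le kM. \tag{5}
$$
This follows by iteration, since $Q^t\to0$. Note also that $\sum_{t\ge0}((P_\pi^z)^t\mathbf 1)(s)=\mathbb E_s^\pi T_z^+$, and that $P_xy=P_x^zy$ whenever $y(z)=0$.

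## A Anchors, Projection and Rounding

### A.1 Proof of Lemma 1

Each anchor has stationary probability at least $1/n$ within its class, so $P_\pi^\infty\mathbf 1_Z\ge1/n$. Put $u=-D_\pi\mathbf 1_Z$. Outside $Z$,
$$
u-P_\pi u=P_\pi^\infty\mathbf 1_Z-\mathbf 1_Z\ge1/n.
$$
The rows of $D_\pi$ sum to zero, so $\|u\|\le K/2$. Optional stopping gives $\mathbb E_s\min(T_Z,N)\le n\,\mathrm{sp}(u)\le nK$ for every $N$. Letting $N\to\infty$ proves the first claim. The second follows by conditioning on the first step, since $C$ is closed and $C\cap Z=\{z\}$. ∎

### A.2 Proof of Lemma 2

Since $c\perp u$, we have $\|c-u\|_2\ge\|c\|_2\ge1$. Hence $\|c-u\|\ge|E|^{-1/2}\ge1/(2m)=6\varepsilon$. ∎

### A.3 Proof of Lemma 3

Let $\delta$ be the largest power of two not exceeding $\eta\beta^2/(6n)$. Round each reward and transition probability down to a multiple of $\delta$. Binary search does this in $O(\log(1/\delta))$ operations per entry, and the rows remain substochastic.

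Let $\hat v$ be the value of the rounded problem. Since $\|v\|\le2/\beta$, the rounded Bellman operator moves $v$ by at most $\delta+2n\delta/\beta\le3n\delta/\beta$. This operator is a $\gamma$-contraction, so
$$
\|\hat v-v\|\le3n\delta/\beta^2\le\eta/2 .
$$
Substituting $\hat v$ for $v$ in the definition of $\Delta$ gives $\hat\Delta$ with error at most $\eta$.

The vector $\hat v$ is the unique minimizer of $\sum_sy(s)$ subject to $y(s_x)\ge\tilde c(x)+\gamma\tilde Q_xy$ for all $x$, where tildes denote rounded data. This linear program has bit length $\mathrm{poly}(m,\log\frac1{\beta\eta})$. It can be solved exactly in time polynomial in that length (Khachiyan, 1979). ∎

### A.4 Bounds on the mixing constant

Let $d(P)$ be the largest total variation distance between two rows of $P$. This coefficient is submultiplicative. If $d(P_\pi^t)\to0$, then $D_\pi=\sum_{t\ge0}(P_\pi^t-P_\pi^\infty)$, and so
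$$
\kappa(\pi)\le2\sum_{t\ge0}d(P_\pi^t). \tag{6}
$$
Since $d(P_\pi^{t_{\rm mix}})\le1/2$, this gives $\kappa\le4t_{\rm mix}$. If every row puts mass at least $p$ on one common state, then $d(P_\pi)\le1-p$ and $\kappa\le2/p$.

For a deterministic chain, complete turns around a cycle contribute zero to the partial sums of $\sum_t(P_\pi^t-P_\pi^\infty)$. These partial sums therefore have norm at most $2n$, and so does their Cesàro limit $D_\pi$.

Finally, suppose $\mathbb E_s^\pi T_z^+\le R$ for all $s$. Then $\pi$ is unichain. For $\|y\|\le1$, the vector $h=D_\pi y-(D_\pi y)(z)\mathbf 1$ satisfies $|h|\le P_\pi^z|h|+2$. By (5), $\|h\|\le2R$. Since $D_\pi y=h-P_\pi^\infty h$, we get $\kappa\le4R$.

## B Exact Solution of Average Reward MDPs

In Step 4 of Class$(z)$, let $v$ and $\Delta$ be the exact discounted value and gaps. Put $\lambda=\beta v(z)$ and $w=v-v(z)\mathbf 1$. The rows of $E$ are stochastic on $S(E)$, so
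$$
\Delta(x)=\lambda+w(s_x)-\gamma P_xw-c(x)-b\mathbf 1_z(x),\qquad w(z)=0,\qquad |\lambda|\le2. \tag{7}
$$

### B.1 Proof of Lemma 4

Let $-u$ be the exact value in Step 3, and let $\sigma$ attain it. Then $u=1+\gamma P_\sigma^zu\ge0$. Step 3 deleted nothing in this pass, so $u\le3H/2+\varepsilon\le2H$. Hence
$$
u\ge1-2\beta H+P_\sigma^zu\ge\tfrac12+P_\sigma^zu .
$$
Iterating gives $\sum_t(P_\sigma^z)^t\mathbf 1\le2u\le4H$, which is the first claim.

Suppose that Step 4 deletes nothing. Then $0\le\Delta\le4\varepsilon\le1$ on $E$. Applying (7) to the pairs of $\sigma$ gives $|w|\le P_\sigma^z|w|+5$. By (5), $\|w\|\le20H$.

Rearranging (7) gives
$$
c(x)-\lambda-(Lw)(x)=\beta P_xw-b\mathbf 1_z(x)-\Delta(x).
$$
Since $H\ge2$, the right side has absolute value at most
$$
20\beta H+b+4\varepsilon=\frac{2\varepsilon}{H^2}+\frac\varepsilon H+4\varepsilon\le5\varepsilon .
$$
But $\lambda\mathbf 1+Lw\in U_E$, which contradicts Lemma 2. ∎

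### B.2 Proof of Lemma 5

Let $E^*=\{\pi^*(s):s\in C\}$. We show that each step preserves the inclusion $E^*\subseteq E$.

Step 1 preserves it because $E^*$ is an end component whose states include $z$. In Step 3, following $\pi^*$ shows that the exact value is at least $-H$ on $C$. Thus $\hat v\ge-H-\varepsilon\ge-3H/2$ there, and no state of $C$ is removed. The rest of the proof concerns Step 4.

**The undiscounted problem.** The MDP restricted to $E$ is strongly connected, so its optimal gain for $r$ is constant. This gain is at most $g^*(z)$, and $E^*$ attains $g^*(z)$. Hence $E^*$ attains the optimal gain of $E$.

The vector $c$ is a positive multiple of $r|_E-u$ for some $u\in U_E$. Replacing $r$ by $c$ therefore applies one increasing affine map to all gains. So $E^*$ also attains the optimal gain $\rho\in[-1,1]$ for $c$.

Take a solution $(\rho,h)$ of the Bellman equation for $c$ on $E$, with $h(z)=0$. Define the slacks
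$$
a=\rho\mathbf 1+Lh-c\ \ge0\quad\text{on }E .
$$
Their average under the stationary distribution of $E^*$ is zero. That distribution is positive on $C$, so $a=0$ on $E^*$.

For the policy $\sigma$ of Lemma 4, the inequality $a\ge0$ gives $-h\le P_\sigma^z(-h)+2$. On $C$, the equality $a=0$ gives $|h|\le P_{\pi^*}^z|h|+2$. By (5),
$$
h\ge-8H\ \text{ on }S(E),\qquad |h|\le2H\ \text{ on }C. \tag{8}
$$

**The effect of the bonus.** For any policy in $E$ started at $z$, telescoping gives
$$
\mathbb E_z\sum_{t\ge0}\gamma^tc(x_t)=\frac\rho\beta-\beta\sum_{t\ge0}\gamma^t\,\mathbb E_zh(s_{t+1})-\mathbb E_z\sum_{t\ge0}\gamma^ta(x_t).
$$
By (8), this is at most $\rho/\beta+8H$ for every policy. It is at least $\rho/\beta-2H$ for $\pi^*$.

The expected discounted number of visits to $z$ is at most $1/\beta$. Under $\pi^*$ it equals $1/(1-\mathbb E_z\gamma^{T_z^+})$, which is at least $1/(\beta H)$ because $\gamma^t\ge1-\beta t$. Using $b/H=10\beta H$, we obtain
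$$
8\beta H=\frac bH-2\beta H\ \le\ \lambda-\rho\ \le\ b+8\beta H. \tag{9}
$$

**Comparing the two values.** Put $e=h-w$, so that $e(z)=0$. Substituting $c=\rho\mathbf 1+Lh-a$ into (7) gives
$$
e(s_x)+\Delta(x)=\gamma P_xe+a(x)+(\lambda-\rho)+\beta P_xh-b\mathbf 1_z(x). \tag{10}
$$

We claim that $e\ge0$ on $S(E)$. Otherwise, let $s$ minimize $e$. Then $e(s)<0$, so $s\ne z$. Choose a pair $x$ at $s$ with $\Delta(x)=0$. By (8) and (9), $\lambda-\rho+\beta P_xh\ge0$. Thus (10) gives $e(s)\ge\gamma P_xe\ge\gamma e(s)$, a contradiction.

Now define $y(s)=e(s)+\Delta(\pi^*(s))$ for $s\in C$, so that $y\ge e\ge0$ on $C$. Since $a=0$ on $E^*$, equations (8)–(10) give, on $C$,
$$
y\le P_{\pi^*}^ze+b+10\beta H\le P_{\pi^*}^zy+2b .
$$
By (5), $y\le2bH=2\varepsilon$. Therefore $\Delta\le2\varepsilon$ and $\hat\Delta\le3\varepsilon$ on $E^*$, and Step 4 preserves $E^*$.

It follows that the procedure never fails. By Lemma 4, every pass that does not return deletes a pair, so the procedure returns some $E_z\supseteq E^*$. Since $r=\rho_z\mathbf 1+Lf$ on $E_z$, the gain of $E^*$ is $\rho_z$. Hence $\rho_z=g^*(z)$. ∎

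### B.3 Proof of Lemma 6

Suppose that $E$ contains the pairs of $\sigma$ and that Step 2 is reached. Write $c=(q-L_Qf_0)/\theta$ on $E$ with $\theta>0$, and put $h=(f^*-f_0)/\theta$. The slack $a=L_Qh-c$ is nonnegative on $E$ and zero on $\sigma$. By (5), $\|h\|\le H$.

Let $v$ and $\Delta$ be the exact value and gaps for the rewards $c-\beta H\mathbf 1$. With $e=h-v$,
$$
e(s_x)+\Delta(x)=\gamma Q_xe+a(x)+\beta(H+Q_xh). \tag{11}
$$
The last term lies in $[0,2\beta H]$. If $e$ had a negative minimum at $s$, a pair of gap zero at $s$ would give $e(s)\ge\gamma e(s)$, which is impossible. Thus $e\ge0$.

For $y(s)=e(s)+\Delta(\sigma(s))$, equation (11) gives $y\le Q_\sigma y+2\beta H$. By (5), $y\le2\beta H^2\le\varepsilon$. So the pairs of $\sigma$ survive, and $\|v\|\le H+\varepsilon\le2H$.

If no pair were deleted, then $\Delta\le4\varepsilon$ on $E$, and
$$
|c(x)-(L_Qv)(x)|=|\beta Q_xv+\beta H-\Delta(x)|\le3\beta H+4\varepsilon\le5\varepsilon .
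$$
This contradicts Lemma 2.

The procedure therefore returns some $f$ with $(I-Q_\sigma)f=q_\sigma=(I-Q_\sigma)f^*$. Since $I-Q_\sigma$ is invertible, $f=f^*$. ∎

### B.4 Proof of Theorem 1

**Computing the gain.** Run Class$(z)$ for every state $z$. Whenever it returns, every policy that stays in $E_z$ has gain $\rho_z$ there, so $\rho_z\le g^*(z)$. Let $Z$ be the anchors of the policy $\pi^*$ in Assumption 1. By Lemmas 1 and 5, the procedure returns $\rho_z=g^*(z)$ for every $z\in Z$.

Form $F$ from the original pairs, each with reward zero and row $P_x$. For every $z$ at which Class returned, add a stopping pair at $z$ with reward $\rho_z$ and a zero row. Then $q\le L_Qg^*$ on $F$.

Let $\sigma$ stop on $Z$ and follow $\pi^*$ elsewhere. Equality holds on its pairs, because $g^*=P_{\pi^*}g^*$ and $\rho_z=g^*(z)$ on $Z$. Its expected lifetime is $1+\mathbb E_sT_Z\le H$. By Lemma 6, Total returns $g^*$.

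**Constructing a policy.** Call a pair *conserving* if $P_xg^*=g^*(s_x)$. The function $g^*$ is constant on the states of any end component. Indeed, $g^*(s_x)\ge P_xg^*$ forces its minimum there to propagate along every edge. All pairs of each $E_z$ are therefore conserving.

Fix an order on the states $z$ with $\rho_z=g^*(z)$, and let $Y$ be the union of their sets $S(E_z)$. Define $\pi$ as follows.

- At $s\in Y$, take the first such $z$ with $s\in S(E_z)$, and use a pair of $E_z$ at $s$.
- At $s\notin Y$, use a conserving pair that begins a shortest path to $Y$ in the graph of conserving pairs. Such a path exists because $\pi^*$ uses conserving pairs and reaches $Z\subseteq Y$.

Under $\pi$, the set $Y$ is closed and is reached almost surely. Within $Y$, the index $z$ never increases along a transition, so it is constant on each recurrent class. Each recurrent class thus uses pairs from a single $E_z$, and its gain $\rho_z$ equals $g^*$ on that class.

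Every pair of $\pi$ is conserving, so $g^*=P_\pi^\infty g^*$. Also $g^\pi=P_\pi^\infty g^\pi$. The two vectors agree on recurrent states, and hence everywhere.

**Cost.** Each run of Class makes at most $m$ passes that reach Step 3, with at most two calls to Lemma 3 in each. Total makes at most $2m$ calls. By (4), $\log(1/(\beta\varepsilon))=O(\log(2mK))$. All other work consists of graph searches and linear systems of polynomial size. These bounds on the two procedures hold even if Assumption 1 fails.

Each normalization is computed afresh from the procedure's input, and only the set $E$ is carried between passes. Linear systems can be solved in strongly polynomial time (Edmonds, 1967). Hence all numbers have length polynomial in the input length and $\log K$. This proves (a).

**Part (b).** For $K=2^{2^j}$, with $j=0,1,2,\dots$, do the following for every $z$.

1. Run Class$(z)$.
2. If it returns, run Total on $X$ with $q=r-\rho_z\mathbf 1$ and $Q=P^z$.
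3. If this returns $f$, test whether $(\rho_z,f)$ solves (2). If it does, output it with a greedy policy and stop.

Any output is correct by Fact 3.

Let $(\rho,h)$ be the solution for which $\pi$ is greedy. Let $z$ be the single anchor of $\pi$, and shift $h$ so that $h(z)=0$. The policy $\pi$ is optimal, so once $K\ge\kappa(\pi)$, Lemmas 1 and 5 give $\rho_z=\rho$. Lemma 6 then applies with $f^*=h$ and $\sigma=\pi$, and the test succeeds.

The last value tried therefore has $\log K=O(\log(2+\kappa(\pi)))$. On rational inputs this is polynomial in the input length, since $D_\pi$ is obtained by solving rational linear systems of polynomial size. ∎

## C Extensions

### C.1 Proof of Corollary 1

Consider the average reward MDP with rows $P_x'=\gamma_0P_x+(1-\gamma_0)\mathbf 1^\top/n$. Let $\bar h$ denote the mean of the entries of $h$. Then $(\rho,h)$ solves (2) for $P'$ if and only if
$$
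h+\Big(\frac{\rho}{1-\gamma_0}-\bar h\Big)\mathbf 1
$$
solves the discounted Bellman equation for $P$. The two equations have the same greedy policies.

Every policy is unichain under $P'$. For a row vector $\nu$ whose entries sum to zero, $\nu P_\pi'=\gamma_0\nu P_\pi$. Hence $d((P_\pi')^t)=\gamma_0^t\,d(P_\pi^t)$. By (6), the mixing constant of $\pi$ under $P'$ is at most $\min\{2/(1-\gamma_0),\,4t_{\rm mix}(\pi)\}$. Apply Theorem 1(b) with $\pi=\pi^*$. ∎

### C.2 Proof of Lemma 7

**Parts 1 and 2.** For a profile $\pi$ greedy for $v$, we have $v=(I-\gamma P_\pi)^{-1}c_\pi$. Since $\pi$ is unichain, $c_\pi=g\mathbf 1+(I-P_\pi)y$ for a scalar $g$ and $y=D_\pi c_\pi$. Therefore
$$
v=\frac{g}{1-\gamma}\mathbf 1+y-(1-\gamma)(I-\gamma P_\pi)^{-1}P_\pi y .
$$
Each of the last two terms has norm at most $K\|c\|$, which proves Part 1. It follows that
$$
\mathrm{sp}\big(\mathcal T(\gamma v)-\gamma v\big)=(1-\gamma)\,\mathrm{sp}(v)\le4(1-\gamma)K\|c\|. \tag{12}
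$$
Fix a state $s_0$. Any limit point of $\gamma(v-v(s_0)\mathbf 1)$ as $\gamma\to1$ proves Part 2.

**Part 3.** Put $e=f-h$ and $\delta=\mathrm{sp}(\mathcal Tf-f)$. Shift $f$ so that $\max e=-\min e=\omega$.

At each state $s$, whichever player owns it, there are pairs $x^-$ and $x^+$ with
$$
P_{x^-}e\le(\mathcal Tf-\mathcal Th)(s)\le P_{x^+}e. \tag{13}
$$
Note that $\mathcal Tf-\mathcal Th-e=\mathcal Tf-f-\rho\mathbf 1$. By (13), this vector is nonpositive at a maximizer of $e$ and nonnegative at a minimizer. Its norm is therefore at most its span $\delta$. Consequently,
$$
P_{x^+}e\ge e(s)-\delta,\qquad P_{x^-}e\le e(s)+\delta .
$$

Let $\pi$ choose $x^+$ where $e>0$ and $x^-$ elsewhere, and let $\mu$ be its stationary distribution. Each of the functions $\psi=\max(e,0)$ and $\psi=\max(-e,0)$ satisfies $\psi\le P_\pi\psi+\delta$. Hence $\psi\le P_\pi^t\psi+t\delta$ for all $t$.

Average this inequality over $0\le t<N=4K$, using
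$$
\frac1N\sum_{t<N}P_\pi^t=P_\pi^\infty+\frac1N(I-P_\pi^N)D_\pi .
$$
Since $0\le\psi\le\omega$ and $D_\pi\mathbf 1=0$, we have $\|D_\pi\psi\|\le K\omega/2$. Thus
$$
\omega=\max\psi\le\mu\psi+\omega/4+2K\delta .
$$
Add the inequalities for the two choices of $\psi$, and use $\mu|e|\le\omega$. This gives $2\omega\le3\omega/2+4K\delta$, so $\mathrm{sp}(e)=2\omega\le16K\delta$. ∎

### C.3 Proof of Theorem 2

Keep $\varepsilon=1/(12m)$. Start from $E=X$, and repeat the following steps while $r|_E\notin U_E$.

1. Let $c$ be the normalization of $r|_E$ relative to $U_E$. Let $\mathcal T$ be the operator of the game on $E$ with rewards $c$, and let $(\rho,h)$ denote its solution.
2. Compute $f$ with $\mathrm{sp}(f-h)\le\varepsilon$, as described below.
3. Delete every $x$ with $|\hat a(x)|>\varepsilon$, where $\hat a(x)=(\mathcal Tf)(s_x)-c(x)-P_xf$.

Each state keeps a pair with $\hat a=0$, and every restricted game inherits the hypothesis of the theorem.

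**Correctness.** Put $a=\rho\mathbf 1+Lh-c$. Then
$$
\hat a(x)-a(x)=(\mathcal Tf-\mathcal Th)(s_x)-P_x(f-h).
$$
Both terms lie between the minimum and the maximum of $f-h$, so $\|\hat a-a\|\le\varepsilon$. Pairs with $a=0$ therefore survive. Lemma 2 gives $\|a\|\ge6\varepsilon$, so some pair is deleted. There are at most $m$ rounds.

Let $(\rho^*,h^*)$ solve the original game, and call a pair *tight* if $r(x)=\rho^*+(Lh^*)(x)$. While $E$ contains all tight pairs, $(\rho^*,h^*)$ also solves the game restricted to $E$. Write $c=(r-\rho_0\mathbf 1-Lf_0)/\theta$ with $\theta>0$. Then $((\rho^*-\rho_0)/\theta,\,(h^*-f_0)/\theta)$ solves the normalized game. By the uniqueness in Lemma 7, tight pairs have $a=0$. By induction, they are never deleted.

At termination, $r=\rho'\mathbf 1+Lf'$ on $E$ for some $(\rho',f')$, which we find by solving a linear system. This pair solves the restricted game. By uniqueness, $\rho'=\rho^*$ and $f'-h^*$ is constant. So $(\rho',f')$ solves the original game.

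**Step 2 for part (a).** Suppose that $\mathrm{sp}(f-h)\le B$. Put $\alpha=1/(128K)$ and consider the map
$$
G(y)=\alpha f+(1-\alpha)\mathcal Ty .
$$
It is a $(1-\alpha)$-contraction in both the maximum norm and the span. Its fixed point $\bar y$ satisfies $\mathrm{sp}(\bar y-h)\le\alpha B+(1-\alpha)\,\mathrm{sp}(\bar y-h)$, so $\mathrm{sp}(\bar y-h)\le B$. Consequently,
$$
\mathrm{sp}(\mathcal T\bar y-\bar y)=\alpha\,\mathrm{sp}(\mathcal T\bar y-f)\le2\alpha B .
$$
Lemma 7 now gives $\mathrm{sp}(\bar y-h)\le32K\alpha B=B/4$.

Starting from $f$, after $384K$ applications of $G$ the span distance to $\bar y$ is at most $2B\exp(-3)\le B/4$. The new vector is thus within $B/2$ of $h$ in span.

Begin with $f=0$ and $B=4K$, and repeat this halving $\lceil\log_2(4K/\varepsilon)\rceil$ times. Each application of $\mathcal T$ costs $O(mn)$ operations, and each projection costs $O(mn^2)$. Summing over at most $m$ rounds gives the stated bound. On rational inputs, each application of $G$ multiplies a common denominator by an integer of polynomial length. All lengths are therefore polynomial in the input length and $K$.

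**Step 2 for part (b).** Take $1-\gamma=\varepsilon/(128K^2)$. By (12) and Lemma 7, $\mathrm{sp}(\gamma v-h)\le\varepsilon/2$. It therefore suffices to find $\hat v$ with $\|\hat v-v\|\le\varepsilon/4$ and to set $f=\gamma\hat v$.

The rounding estimate in Appendix A.3 applies unchanged to games, since their discounted operator is also a $\gamma$-contraction. So we may take $\hat v$ to be the exact value of the game rounded to $O(\log(2mK))$ bits, with the missing probability sent to an absorbing state of reward zero. This is one call to the solver per round. ∎
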